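# Global Convergence of Sinkhorn's Algorithm at the Optimal Rate for Generalized Static Schrödinger Bridge

Claude

*Autonomous unpublished manuscript*

## Abstract

For the static Schrödinger bridge with a general divergence and positive weights, Choudhary and Lyu proved that Sinkhorn's algorithm converges linearly with factor $1-K^{-2}$, where $K$ is a condition number. Their bound holds after an unspecified number of iterations, or under a condition on the initial error. We prove convergence from every initialization at which the algorithm is defined, with the optimal factor $((K-1)/(K+1))^4$, after an explicit, dimension-free waiting time of optimal order. A spectral version covers all nonnegative weights with connected support. For divergences with monotone second derivative, we also prove a contraction that is uniform over all margins. Finally, we find the exact a priori upper bound on the potentials and use it to locate the threshold at which dimension-free convergence fails.

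## 1. Introduction

Let $W$ be a nonnegative $m\times n$ matrix, let $r\in\mathbb R^m$ and $c\in\mathbb R^n$ have equal sums, and let $f$ be strictly convex. The *generalized static Schrödinger bridge* is the solution $Z$ of

$$
\min_X\sum_{i,j}W_{ij}f(X_{ij})\quad\text{subject to}\quad \sum_jW_{ij}X_{ij}=r_i,\quad\sum_iW_{ij}X_{ij}=c_j. \tag{1}
$$

The choice $f(x)=x\log x$ gives matrix scaling and entropic optimal transport. The Bernoulli entropy $x\log x+(1-x)\log(1-x)$ describes random bipartite graphs with prescribed degrees. The geometric entropy $x\log x-(1+x)\log(1+x)$ gives the typical contingency table of Barvinok (2010).

Let $\psi$ be the convex conjugate of $f$, and write $(\alpha\oplus\beta)_{ij}=\alpha(i)+\beta(j)$. The dual of (1) is the maximization of

$$
g(\alpha,\beta)=\langle r,\alpha\rangle+\langle c,\beta\rangle-\langle W,\psi(\alpha\oplus\beta)\rangle .
$$

The *generalized Sinkhorn algorithm* maximizes $g$ in each variable in turn. Given $\alpha_{k-1}$, it determines $\beta_k$ and then $\alpha_k$ from

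$$
\sum_iW_{ij}\psi'(\alpha_{k-1}(i)+\beta_k(j))=c_j,\qquad \sum_jW_{ij}\psi'(\alpha_k(i)+\beta_k(j))=r_i. \tag{2}
$$

The closest earlier result is Theorem 2.6 of Choudhary and Lyu (2025). Suppose that $W_{ij}=C_{ij}u_iv_j>0$, and that $\sigma_-^2\le\psi''\le\sigma_+^2$ on an interval $I$ whose interior contains the entries of the optimal $\alpha^*\oplus\beta^*$. They bound the dual gap $\Delta_k$ by

$$
\Delta_k\le(1-K^{-2})^{k-k_0}\Delta_{k_0}\quad(k\ge k_0),\qquad K=\frac{C_{\max}}{C_{\min}}\cdot\frac{\sigma_+^2}{\sigma_-^2}. \tag{3}
$$

In general their $k_0$ is not quantified and may depend on the dimensions. They obtain $k_0=1$ when $I$ leaves room for the entire initial error on both sides of the solution. For the geometric entropy such an interval need not exist. For the Bernoulli entropy it exists, but $K$ then grows exponentially with the initial error.

### 1.1. Contributions

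- We replace the factor in (3) by $((K-1)/(K+1))^4$, so the number of iterations per digit falls from order $K^2$ to order $K$. The bound holds from every admissible initialization, uses $\psi''$ only near the solution, and has an explicit, dimension-free $k_0$. The factor is optimal, and so is the order of $k_0$. See Theorem 2.4(i) and Section 4.

- We remove the positivity of $W$. Connected support suffices, and a spectral quantity replaces $C_{\max}/C_{\min}$. See Theorem 2.4(ii).

- When $f''$ is monotone, we give a contraction factor that depends on neither the margin nor the initialization. See Theorem 2.5.

- Choudhary and Lyu ask whether their a priori bounds on the potentials can be made sharp. Theorem 2.6 gives the exact upper bound, and Theorem 2.7 converts it into a sharp threshold for dimension-free convergence.

### 1.2. Related works

#### 1.2.1. Sinkhorn algorithm and general divergences

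For $f(x)=x\log x$, Franklin and Lorenz (1989) proved contraction in Hilbert's metric, Knight (2008) identified the local spectral rate, and Carlier (2022) gave the argument on which (3) is modeled. Recent work includes dimension-free and spectral iteration bounds (He, 2026a,b) and a non-asymptotic local analysis by Gao, Qu, Ye and Udell (see Chen and Xu, 2026, Remark 2.7). We claim no improvement over results specific to that divergence.

For general divergences, Di Marino and Gerolin (2020) and Terjék and González-Sánchez (2022) proved convergence, and Peyré (2026) obtained $O(1/k)$ rates for Bregman projections. González-Sanz, Nutz and Riveros Valdevenito (2026) proved a global linear rate for quadratically regularized transport under geometric assumptions. That problem lies outside Assumption 2.1 below.

Lyu and Mukherjee (2024) treated constant weights and divergences arising from exponential tilting. They proved linear convergence, including non-asymptotic versions, and found sharp conditions for bounded potentials. For constant weights, the explicit thresholds in Theorem 2.7(iii) are theirs, as thresholds for boundedness. The threshold for contingency tables goes back to Dittmer, Lyu and Pak (2020).

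#### 1.2.2. Alternating minimization and nonexpansive maps

Under global strong convexity and smoothness, Beck and Tetruashvili (2013) and Both (2022) give factors $1-\Theta(1/K)$ for alternating minimization, and Tupitsa et al. (2019) compare it with gradient descent. Our exact constant comes from such a comparison with the line search theorem of de Klerk, Glineur and Taylor (2017).

The description of a half-step of (2) by a stochastic matrix is due to Lyu and Mukherjee. Lemma 3.3 is a form of the classical bound of Birkhoff (1957). The passage from local to global convergence for nonexpansive maps appears in Akian, Gaubert and Nussbaum (2016), and González-Sanz et al. use a related rescaling toward the optimizer.

## 2. Statements of results

Two assumptions are in force throughout. The first is that of Choudhary and Lyu.

**Assumption 2.1.** The domain of $f$ has interior $(A,B)$, on which $f''$ exists and is positive. The function $\phi=f'$ tends to $-\infty$ at $A$ if $A$ is finite, and to $+\infty$ at $B$ if $B$ is finite.

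Thus $\psi'=\phi^{-1}$ is defined on $\Theta=(\phi(A),\phi(B))$, has a positive derivative, and diverges at every finite endpoint of $\Theta$.

**Assumption 2.2.** The bipartite graph on the rows and columns with edge set $\mathcal E=\{ij:W_{ij}>0\}$ is connected. There is a *potential* $(\alpha^*,\beta^*)$: the matrix $\theta^*=\alpha^*\oplus\beta^*$ takes values in $\Theta$ on $\mathcal E$, and $Z=\psi'(\theta^*)$ satisfies the constraints in (1).

A potential exists exactly when the constraints have a solution with entries in $(A,B)$ (Choudhary and Lyu, 2025, Lemma 2.3 and Theorem 2.4).

Call $\alpha$ *admissible* if, for some $\beta$, the matrix $\alpha\oplus\beta$ takes values in $\Theta$ on $\mathcal E$. This is necessary for the first update to exist. The admissible set is open and convex and contains $0$ and $\alpha^*$. It is all of $\mathbb R^m$ unless $\Theta$ is bounded.

A bullet in a subscript denotes summation. Put $\operatorname{span}(x)=\max x-\min x$ and

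$$
\theta_k=\alpha_k\oplus\beta_k,\quad \Delta_k=g(\alpha^*,\beta^*)-g(\alpha_k,\beta_k),\quad D_k=\operatorname{span}(\alpha_k-\alpha^*),\quad\rho(x)=\frac{x-1}{x+1}.
$$

### 2.1. Global convergence of generalized Sinkhorn algorithm

Let $R$ be a nonnegative matrix with support $\mathcal E$, and write $\|X\|_R^2=\sum R_{ij}X_{ij}^2$. Let $\lambda(R)$ be the second singular value of $(R_{ij}/\sqrt{R_{i\bullet}R_{\bullet j}})$, taken to be zero if $\min(m,n)=1$. Connectivity gives $\lambda(R)<1$. Define

$$
\chi(R)=\frac{1+\lambda(R)}{1-\lambda(R)}.
$$

If $R$ is positive, let $\kappa(R)$ be the least value of $C_{\max}/C_{\min}$ over positive factorizations $R_{ij}=C_{ij}u_iv_j$.

**Definition 2.3** (Window). Let $\eta>0$ and $\tau\ge1$. The triple $(R,\eta,\tau)$ is a *window* if, for all $ij\in\mathcal E$, we have $\theta^*_{ij}\pm\eta\in\Theta$ and

$$
R_{ij}\le W_{ij}\psi''(\theta_{ij}^*+x)\le\tau R_{ij}\qquad\text{for }|x|<\eta .
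$$

Windows always exist when $f''$ is continuous, and they do not depend on the initialization.

**Theorem 2.4** (Global linear convergence). *Fix a window $(R,\eta,\tau)$ and any admissible $\alpha_0$. Set $\Lambda=\tau\chi(R)$ and $d=(D_0/\eta-1)_+$. The iterates (2) are well defined, $D_k$ is nonincreasing, and $\|\theta_k-\theta^*\|_\infty\le D_{k-1}$. Moreover,*

$$
\tfrac12\|\theta_k-\theta^*\|_R^2\le\Delta_k\le\left(\frac{\Lambda-1}{\Lambda+1}\right)^{4(k-k_0)}\Delta_{k_0}\qquad(k\ge k_0), \tag{4}
$$

*where $\Delta_{k_0}\le\frac\tau2R_{\bullet\bullet}\min(D_0,\eta)^2$ and $k_0$ is given by either of the following.*

**(i)** *(Positive weights) Suppose $W>0$ and put $K=\tau\kappa(R)$. Then $\Lambda\le K$, and one may take*

$$
k_0=1+\lceil(K+1)d/4\rceil .
$$

*In addition, $D_k\le\rho(K)^2D_{k-1}$ for $k\ge k_0$, and*

$$
D_k\le\left(1-\frac{2}{(K+1)(1+d)}\right)^{2k}D_0\qquad(k\ge0).
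$$

**(ii)** *(Arbitrary weights) Put $p_{\min}=\min_iR_{i\bullet}/R_{\bullet\bullet}$. One may take*

$$
k_0=1+N\lceil2d\rceil,\qquad N=1+\left\lceil\frac\Lambda8\log\frac{8\Lambda}{p_{\min}}\right\rceil .
$$

*In addition, $D_k\le\big(1-\frac1{2(1+d)}\big)^{\lfloor k/N\rfloor}D_0$ for all $k\ge0$.*

To compare with (3), take $R=\sigma_-^2W$ and $\tau=\sigma_+^2/\sigma_-^2$, and let $\eta$ be the distance from the entries of $\theta^*$ to the boundary of $I$. Since $\rho(K)^4\le1-K^{-2}$, part (i) implies both parts of the theorem of Choudhary and Lyu. Their condition on the initial error is the case $d=0$.

They call a margin *$\delta$-tame* if the entries of $Z$ lie in $[A_\delta,B_\delta]$, where $A_\delta=\max(A+\delta,-1/\delta)$ and $B_\delta=\min(B-\delta,1/\delta)$. They then use $I=[\phi(A_{\delta/2}),\phi(B_{\delta/2})]$. For such a margin and $\alpha_0=0$ we have $D_0\le\phi(B_\delta)-\phi(A_\delta)$. Hence our $k_0$ is bounded in terms of $f$, $\delta$ and $\kappa(W)$ alone.

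Other windows give finer information. If $f''$ is continuous, take $R$ proportional to $M=(W_{ij}\psi''(\theta^*_{ij}))$ and let $\eta\downarrow0$. The factor in (4) then approaches $\lambda(M)^4$, the rate of the linearized iteration.

### 2.2. Convergence without tameness

The second derivative $f''$ is monotone for the geometric entropy and for the Kullback–Leibler, Jeffreys, Jensen–Shannon and squared Hellinger divergences. For this class no information about the solution is needed. Let

$$
E_k=\sum_j\Big|\sum_iW_{ij}\psi'((\theta_k)_{ij})-c_j\Big|
$$

be the marginal error.

**Theorem 2.5** (Contraction for all margins). *Suppose $W>0$ and $f''$ is monotone. Put*

$$
\omega=\Big(1-\min_{i,j}\frac{W_{ij}}{W_{\bullet j}}\Big)\Big(1-\min_{i,j}\frac{W_{ij}}{W_{i\bullet}}\Big).
$$

*For every admissible $\alpha_0$ and every $k\ge1$,*

$$
D_k\le\omega D_{k-1},\qquad E_{k+1}\le\omega E_k,\qquad\Delta_k\le\tfrac12\omega^{2(k-1)}E_1D_0 .
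$$

For constant weights, $\omega=(1-1/m)(1-1/n)$. If $A=0$, then $E_1\le2r_\bullet$. Thus (2) computes Barvinok's typical table to relative marginal error $\varepsilon\in(0,1)$ within $1+\lceil\min(m,n)\log(2/\varepsilon)\rceil$ iterations, whatever the positive margin.

### 2.3. Exact a priori bound on potentials

In this subsection $A=0$, so $\phi(A)=-\infty$. For $\kappa\ge1$ and $0<s<t<B$, let $\mathcal C(\kappa,s,t)$ be the class of instances $(W,r,c)$, of any size, that have a potential and satisfy

$$
W>0,\qquad\kappa(W)\le\kappa,\qquad \frac{r_i}{W_{i\bullet}},\ \frac{c_j}{W_{\bullet j}}\in[s,t]\quad\text{for all }i,j.
$$

Call $\vartheta\in(\phi(t),\phi(B))$ *reachable* if there are $x\in[s,t]$ and $y\in[t,\psi'(\vartheta)]$ for which

$$
w=\psi'(2\phi(x)-\vartheta),\qquad z=\psi'(\phi(x)+\phi(y)-\vartheta)
$$

satisfy

$$
z\ge s,\qquad(y-t)(s-w)\le\kappa^2(t-x)(z-s). \tag{5}
$$

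Note that $w\le z\le x$. Every $\vartheta\le2\phi(t)-\phi(s)$ in the stated interval is reachable, with $x=y=t$. Let $\bar\vartheta(\kappa,s,t)$ be the supremum of the reachable values.

**Theorem 2.6** (Exact bound on potentials). *We have*

$$
\sup_{\mathcal C(\kappa,s,t)}\ \max_{i,j}\theta^*_{ij}=\bar\vartheta(\kappa,s,t),
$$

*and every instance in the class satisfies $\min\theta^*\ge2\phi(s)-\bar\vartheta$. In particular, the class is $\delta$-tame for a common $\delta>0$ if and only if $\bar\vartheta<\phi(B)$.*

The *halving time* of an instance is the least $N$ such that $D_N\le D_0/2$ for every admissible initialization with $D_0\le\operatorname{span}(\alpha^*)$. These are the initializations at least as accurate as $\alpha_0=0$. Define

$$
t_c=\sup\big(\{s\}\cup\{t\in(s,B):\bar\vartheta(\kappa,s,t)<\phi(B)\}\big).
$$

**Theorem 2.7** (Threshold for dimension-free convergence). *Suppose $A=0$ and $f''$ is continuous.*

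**(i)** *If $s<t<t_c$, the halving time is bounded on $\mathcal C(\kappa,s,t)$. For $\alpha_0=0$, Theorem 2.4(i) holds with $K$ and $k_0$ bounded in terms of $f,\kappa,s,t$.*

**(ii)** *If $t_c<t<B$, the halving time is unbounded on $\mathcal C(\kappa,s,t)$.*

**(iii)** *If $B<\infty$, then $t_c$ is the root in $(s,B)$ of*

$$
\kappa^2(t-s)^2=4s(B-t).
$$

*If $B=\phi(B)=\infty$, then $t_c=\infty$. For the geometric entropy and $1\le\kappa\le\sqrt2$, we have $t_c=s+\sqrt{s^2+s}$.*

**(iv)** *For the geometric entropy, the worst halving time among $n\times n$ instances in $\mathcal C(1,s,t)$ with constant weights is bounded if $t<t_c$. It is of exact order $n$ if $t>t_c$.*

For $B<\infty$, the sufficient condition for tameness of Choudhary and Lyu is $(s/\kappa+\kappa t)^2<4Bs/\kappa$. With $B=1$ and $\kappa=2$ it forces $t<0.32$. Part (iii) gives, for example, $t_c=(1+\sqrt5)/4\approx0.81$ at $s=1/2$.

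## 3. Analysis

We prove Theorems 2.4–2.6 here. The proof of Theorem 2.7 is in Appendix A.

### 3.1. Global convergence of generalized Sinkhorn

Use the error variables $a=\alpha-\alpha^*$ and $b=\beta^*-\beta$, and call $a$ admissible when $\alpha$ is. For $ij\in\mathcal E$ put

$$
H_{ij}(x)=W_{ij}\big(\psi'(\theta^*_{ij}+x)-\psi'(\theta^*_{ij})\big),
$$

and put $H_{ij}=0$ otherwise. The column half-step solves $\sum_iH_{ij}(a_i-b_j)=0$ for $b_j$. The row half-step solves $\sum_jH_{ij}(a_i-b_j)=0$ for $a_i$. Because $Z$ satisfies the constraints,

$$
g(\alpha^*,\beta^*)-g(\alpha,\beta)=\sum_{i,j}\int_0^{a_i-b_j}H_{ij}(x)\,dx. \tag{6}
$$

Statements about the column half-step apply to the row half-step by symmetry.

**Lemma 3.1** (Half-steps are averages). *For admissible $a$, the column half-step has a unique solution $Ua$, which is admissible for the row half-step. For admissible $a$ and $a'$,*

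$$
Ua-Ua'=P(a-a'),\qquad P_{ji}=S_{ij}/S_{\bullet j},
$$

*where $S_{ij}$ is the secant slope of $H_{ij}$ between $a_i-(Ua)_j$ and $a_i'-(Ua')_j$, or the derivative if these coincide. In particular, $U$ is nonexpansive for the span, and every entry of $Ua$ lies in $[\min a,\max a]$.*

*Proof.* The function $y\mapsto\sum_iH_{ij}(a_i-y)$ is continuous and strictly decreasing on a nonempty open interval. If the left endpoint is finite, one summand tends to $+\infty$ there while the others stay bounded below. If the left endpoint is $-\infty$, the sum is positive at all $y<\min a$ in the interval. In the same way the sum takes a negative value, so it has a unique zero. The vector $a$ witnesses the admissibility of $Ua$.

Subtracting the equations for $a$ and $a'$ gives

$$
\sum_iS_{ij}\big[(a-a')_i-(Ua-Ua')_j\big]=0,
$$

which is the formula. The last assertions hold because $P$ is stochastic and $U0=0$. ∎

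**Lemma 3.2** (From local to global). *Let $T$ be a composition of consecutive half-steps. Suppose $\operatorname{span}(Ta)\le\gamma\operatorname{span}(a)$ for all admissible $a$ of span at most $\eta$. Then every admissible $a$ of span $D$ satisfies*

$$
\operatorname{span}(Ta)\le D-(1-\gamma)\min(D,\eta).
$$

*Proof.* Let $D>\eta$. The vector $a'=(\eta/D)a$ is admissible by convexity. By Lemma 3.1,

$$
\operatorname{span}(Ta)\le\operatorname{span}(Ta-Ta')+\operatorname{span}(Ta')\le(D-\eta)+\gamma\eta.\qquad∎
$$

**Lemma 3.3.** *If $S>0$, $\kappa(S)\le K$ and $P_{ji}=S_{ij}/S_{\bullet j}$, then $\operatorname{span}(Px)\le\rho(K)\operatorname{span}(x)$ for all $x$.*

*Proof.* Write $S_{ij}=C_{ij}u_iv_j$ with $1\le C_{ij}\le K$ and $u_\bullet=1$. If a set $J$ of rows has $u$-mass $h$, then

$$
\operatorname{span}(P\mathbf 1_J)\le\frac{Kh}{Kh+1-h}-\frac{h}{h+K(1-h)}=\frac{(K^2-1)h(1-h)}{K+(K-1)^2h(1-h)}\le\rho(K),
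$$

since $h(1-h)\le1/4$. Now use $x=(\min x)\mathbf 1+\int_{\min x}^{\max x}\mathbf 1_{\{x>\ell\}}\,d\ell$. ∎

We also use the following result of de Klerk, Glineur and Taylor (2017, Theorem 1.2). If $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient on a Euclidean space, where $0<\mu\le L$, then for every $X$,

$$
\min_{h\in\mathbb R}F(X-h\nabla F(X))-\min F\le\rho(L/\mu)^2\,\big(F(X)-\min F\big). \tag{7}
$$

**Proof of Theorem 2.4.** The assertions preceding (4) follow from Lemma 3.1. Dividing $W,R,r,c$ by $R_{\bullet\bullet}$ does not change the iterates, so assume $R_{\bullet\bullet}=1$. Write $p_i=R_{i\bullet}$, $q_j=R_{\bullet j}$ and $\lambda=\lambda(R)$.

*Step 1: inequality (4) holds whenever $D_{k_0-1}\le\eta$.* Let $\mathcal H$ be the space of matrices $X=(a_i-b_j)$, with the Euclidean norm $\|X\|^2=\sum p_iq_jX_{ij}^2$. Write $X_{ij}=\bar a_i-\bar b_j+\ell$, where $\bar a$ and $\bar b$ have mean zero under $p$ and $q$. Then

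$$
\|X\|^2=\|\bar a\|_{L^2(p)}^2+\|\bar b\|_{L^2(q)}^2+\ell^2,\qquad \|X\|_R^2=\|X\|^2-2\sum_{i,j}R_{ij}\bar a_i\bar b_j .
$$

The top singular vectors of $(R_{ij}/\sqrt{p_iq_j})$ are $\sqrt p$ and $\sqrt q$. Hence the last sum has absolute value at most $\lambda\|\bar a\|_{L^2(p)}\|\bar b\|_{L^2(q)}$, and

$$
(1-\lambda)\|X\|^2\le\|X\|_R^2\le(1+\lambda)\|X\|^2. \tag{8}
$$

Extend $H_{ij}$ continuously from $[-\eta,\eta]$ to a function $\widetilde H_{ij}$ on $\mathbb R$ with slope $R_{ij}$ outside that interval. All secant slopes of $\widetilde H_{ij}$ lie in $[R_{ij},\tau R_{ij}]$. On $\mathcal H$ define

$$
F(X)=\sum_{i,j}\int_0^{X_{ij}}\widetilde H_{ij}(x)\,dx .
$$

Both $F-\frac12\|\cdot\|_R^2$ and $\frac\tau2\|\cdot\|_R^2-F$ are convex and nonnegative, and $\min F=0$. By (8), $F$ is $(1-\lambda)$-strongly convex with $\tau(1+\lambda)$-Lipschitz gradient. The ratio of these constants is $\Lambda$.

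By Lemma 3.1, the matrix $\theta_{k_0}-\theta^*$ and the error matrices of all later half-steps have entries bounded by $D_{k_0-1}\le\min(D_0,\eta)$. By (6), $F$ equals the dual gap at these points. This gives the left inequality in (4) and the bound on $\Delta_{k_0}$.

Let $X=\theta_k-\theta^*$ with $k\ge k_0$. The matrix $(H_{ij}(X_{ij}))$ has zero row sums, so its column sums $e_j$ add up to zero. For $Y=(a'_i-b'_j)$,

$$
dF(X)Y=-\sum_je_jb'_j=\sum_{i,j}p_iq_j\,\frac{e_j}{q_j}\,Y_{ij}.
$$

Thus $(\nabla F(X))_{ij}=e_j/q_j$ depends only on $j$. The next half-step satisfies the first-order conditions for minimizing $F$ over all perturbations of $X$ that depend only on $j$. It therefore does at least as well as exact line search along $\nabla F(X)$. By (7), it multiplies the gap by at most $\rho(\Lambda)^2$. The same argument applies to the following row half-step, and (4) follows.

*Step 2: positive weights.* Suppose $\operatorname{span}(a)\le\eta$, and take $a'=0$ in Lemma 3.1. Then $|a_i-(Ua)_j|\le\eta$, so $R\le S\le\tau R$ entrywise and $\kappa(S)\le K$. By Lemmas 3.3 and 3.2, any half-step maps an error of span $D$ to one of span at most

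$$
D-\frac{2}{K+1}\min(D,\eta). \tag{9}
$$

Since $D_0\le(1+d)\eta$, the span is at most $\eta$ after $\lceil(K+1)d/4\rceil$ full iterations. Step 1 now applies with the stated $k_0$. Both bounds on $D_k$ follow from (9), because $\min(D,\eta)\ge D/(1+d)$ for $D\le D_0$.

To see that $\Lambda\le K$, assume $\lambda>0$ and put $P_{ji}=R_{ij}/q_j$ and $Q_{ij}=R_{ij}/p_i$. Then $QP$ has a nonconstant eigenvector with eigenvalue $\lambda^2$. Lemma 3.3 gives $\lambda\le\rho(\kappa(R))$, that is, $\chi(R)\le\kappa(R)$.

*Step 3: arbitrary weights.* Suppose first that $D_0\le\eta$. A vector of span $D$ has squared $L^2(p)$ norm at least $p_{\min}D^2/2$. Step 1 with $k_0=1$, together with (8) and $\rho(\Lambda)\le e^{-2/\Lambda}$, gives

$$
\frac{(1-\lambda)p_{\min}}4D_N^2\le\Delta_N\le e^{-8(N-1)/\Lambda}\,\frac\tau2D_0^2 .
$$

Since $\tau/(1-\lambda)\le\Lambda$, the choice of $N$ yields $D_N\le D_0/2$. For a general initialization, Lemma 3.2 gives

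$$
D_{k+N}\le D_k-\tfrac12\min(D_k,\eta).
$$

This proves the bound on $D_k$ in (ii), and also $D_{N\lceil2d\rceil}\le\eta$. Step 1 completes the proof. ∎

### 3.2. Convergence without tameness

When $\psi''$ is monotone, a single row maximizes it in every column at once. All the averages in a half-step then share a common component.

**Proof of Theorem 2.5.** The derivative $\psi''=1/(f''\circ\psi')$ is monotone, hence continuous by Darboux's theorem. Put $\omega_1=\min W_{ij}/W_{\bullet j}$. Given $\alpha$, let $i_0$ maximize $\alpha(i)$ if $\psi''$ is nondecreasing, and minimize it otherwise. Then

$$
\psi''(\alpha(i_0)+y)\ge\psi''(\alpha(i)+y) \tag{10}
$$

for every $i$ and every $y$ at which both sides are defined.

By the implicit function theorem, $U$ is continuously differentiable. Its Jacobian $P$ is stochastic, with $P_{ji}$ proportional in $i$ to $W_{ij}\psi''(\alpha(i)+\beta(j))$, where $\beta$ is the update of $\alpha$. By (10), $P_{ji_0}\ge\omega_1$ for all $j$. Subtracting $\omega_1$ from column $i_0$ leaves a nonnegative matrix with row sums $1-\omega_1$. Therefore $\operatorname{span}(Px)\le(1-\omega_1)\operatorname{span}(x)$. Integrating along the segment from $0$ to $a$, and repeating the argument for rows, gives $D_k\le\omega D_{k-1}$.

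Next let $e$ be the column residual at $(\alpha_k,\beta_k)$, so that $e_\bullet=0$ and $\|e\|_1=E_k$. The next half-step lowers the weighted entry $ij$ by

$$
G_{ij}=W_{ij}\int_{\beta_{k+1}(j)}^{\beta_k(j)}\psi''(\alpha_k(i)+y)\,dy,\qquad\text{where } G_{\bullet j}=e_j .
$$

By (10), $G_{ij}=e_jP'_{ji}$ for a stochastic matrix $P'$ with $P'_{ji_0}\ge\omega_1$. When $e_j=0$, row $j$ of $P'$ may be chosen freely. The new residual in row $i$ is

$$
-\sum_je_jP'_{ji}=-\sum_je_j\big(P'_{ji}-\omega_1\mathbf 1_{i=i_0}\big).
$$

Its $\ell^1$ norm is at most $(1-\omega_1)E_k$. Repeating this for rows gives $E_{k+1}\le\omega E_k$.

Finally, $\int_0^xH_{ij}\le xH_{ij}(x)$. With $b=\beta^*-\beta_k$, identity (6) and $e_\bullet=0$ give

$$
\Delta_k\le-\langle e,b\rangle\le\tfrac12E_k\operatorname{span}(b)\le\tfrac12E_kD_{k-1}.\qquad∎
$$

### 3.3. A priori bounds on the potentials

The upper bound compares the two extreme rows and reduces to a pair of columns. The matching construction has at most three rows.

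**Proof of Theorem 2.6.** *Upper bound.* Fix an instance, write $W_{ij}=C_{ij}u_iv_j$ with $1\le C_{ij}\le\kappa$, and let $\vartheta=\max\theta^*$. We may assume $\vartheta>2\phi(t)-\phi(s)$, since otherwise $\vartheta\le\bar\vartheta$ already. Shift the potential so that $\max\alpha^*=\max\beta^*=\vartheta/2$. After transposing if necessary, $\min\alpha^*\le\min\beta^*$.

The largest and smallest rows of $Z$ have entries

$$
y_j=\psi'(\vartheta/2+\beta^*(j)),\qquad z_j=\psi'(\min\alpha^*+\beta^*(j)).
$$

Their weighted averages lie in $[s,t]$. Hence $J=\{j:y_j\le t\}$ and $J'=\{l:z_l\ge s\}$ are nonempty. These sets are disjoint, because for $j\in J$,

$$
\phi(z_j)\le2\beta^*(j)\le2\phi(t)-\vartheta<\phi(s).
$$

The constraints on the two averages, with $1\le C_{ij}\le\kappa$, give

$$
\sum_{l\in J'}v_l(y_l-t)\le\kappa\sum_{j\in J}v_j(t-y_j),\qquad \sum_{j\in J}v_j(s-z_j)\le\kappa\sum_{l\in J'}v_l(z_l-s).
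$$

All terms are nonnegative. Multiplying the two inequalities shows that some $j\in J$ and $l\in J'$ satisfy

$$
(y_l-t)(s-z_j)\le\kappa^2(t-y_j)(z_l-s).
$$

Take $x=y_j$ and $y=y_l$. Then $w=\psi'(2\beta^*(j))\ge z_j$ and $x\ge z=\psi'(\beta^*(j)+\beta^*(l))\ge z_l\ge s$. Thus (5) holds and $\vartheta$ is reachable.

The smallest row and the smallest column each contain an entry at least $s$. Therefore $\min\alpha^*+\max\beta^*\ge\phi(s)$ and $\max\alpha^*+\min\beta^*\ge\phi(s)$ in every instance. Adding these proves the bound on $\min\theta^*$.

*Construction.* Let $\vartheta$ be reachable. If $\vartheta\le2\phi(t)-\phi(s)$, choose $x=y=t$ and $\pi=0$. Otherwise, any solution of (5) has $w<s$, and we put

$$
\pi=\frac{s-w}{s-w+\kappa(z-s)}\in(0,1].
$$

In both cases,

$$
z\ge s,\qquad\kappa(1-\pi)(x-t)+\pi(y-t)\le0,\qquad(1-\pi)(w-s)+\kappa\pi(z-s)\ge0. \tag{11}
$$

Set $\xi_0=\phi(x)-\vartheta/2$ and $\xi_1=\phi(y)-\vartheta/2$. Choose $\xi_2\in[\xi_1,\vartheta/2]$ and $\epsilon\ge0$. On the indices $\{0,1,2\}$ define

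$$
u=(1-\pi,\pi,\epsilon),\qquad W_{ij}=C_{ij}u_iu_j,\qquad Z_{ij}=\psi'(\xi_i+\xi_j), \tag{12}
$$

where $C_{ij}=\kappa$ if exactly one of $i,j$ is $0$, and $C_{ij}=1$ otherwise. Delete indices of zero weight, and let $r=c$ be the weighted margin of $Z$. This symmetric instance has potential $(\xi,\xi)$.

We have $Z_{00}=w$, and every other entry is at least $z\ge s$. By the third inequality in (11), all weighted row averages are at least $s$.

Also $Z_{i0}\le x$, $Z_{i1}\le y$ and $Z_{i2}\le\psi'(2\xi_2)$ for all $i$. By symmetry, row $0$ has average at most $x\le t$. For the other rows, use the second inequality in (11) and $\sum_jC_{ij}u_j\ge1$. In all cases,

$$
r_i/W_{i\bullet}\le t+\epsilon\,\psi'(2\xi_2). \tag{13}
$$

If $\xi_1=\vartheta/2$, then $y>t$, so $\pi>0$. Taking $\epsilon=0$ gives an instance in the class with $\max\theta^*=\vartheta$.

Otherwise take $\xi_2<\vartheta/2$. The inequalities $Z_{i0}<x$ and $Z_{i1}<y$ are now strict, so all row averages are at most $t$ for small $\epsilon>0$. This instance has $\max\theta^*=2\xi_2$, which can be made arbitrarily close to $\vartheta$. ∎

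## 4. Extremal examples

In the first two examples, $W=\begin{pmatrix}\kappa&1\\1&\kappa\end{pmatrix}$, so that $\chi(W)=\kappa(W)=\kappa$. In each example the margin is the one generated by the stated potential.

**Example 4.1** (The rate is optimal). Fix any $\kappa,\tau\ge1$. Choose a smooth $\psi$ on $\mathbb R$ with $1\le\psi''\le\tau$, where $\psi''=1$ on $[-1,1]$ and $\psi''=\tau$ outside $(-2,2)$. Let $\alpha^*=\beta^*=(3/2,-3/2)$. Then $(W,1,\tau)$ is a window with $\Lambda=K=\kappa\tau$.

For $|x|\le1$, we have $H_{ij}(x)=Kx$ on the diagonal and $H_{ij}(x)=x$ off it. If $D_0\le1$, each half-step sends $(x,-x)$ to $\rho(K)(x,-x)$. Hence

$$
D_{k+1}=\rho(K)^2D_k,\qquad\Delta_{k+1}=\rho(K)^4\Delta_k .
$$

**Example 4.2** (The waiting time has optimal order). Let $\kappa\ge2$, $\psi=\log\cosh$ and $\alpha^*=\beta^*=0$. There is a window with $\eta=1$ and $\Lambda=K=\kappa\cosh^2(1)$. A half-step sends $(x,-x)$, with $x>0$, to $(y,-y)$, where

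$$
\kappa\tanh(x-y)=\tanh(x+y).
$$

Thus $0<y<x$ and $x-y\le\operatorname{artanh}(1/\kappa)\le2/\kappa$. It follows that $D_k\ge D_0-8k/\kappa$.

By (6), the gap after this half-step is $2\kappa\log\cosh(x-y)+2\log\cosh(x+y)$. Therefore $\Delta_k=2D_k+O(1)$, with an absolute constant. For large $D_0$ we obtain $\Delta_k\ge\Delta_1/3$ whenever $1\le k\le\kappa D_0/16$.

On the other hand, (4) implies $\Delta_{k_0+\lceil K\rceil}\le e^{-8}\Delta_1$. Any valid $k_0$ must therefore exceed $\kappa D_0/16-\lceil K\rceil$. This has the order $KD_0/\eta$ of Theorem 2.4(i).

**Example 4.3** (The factor for all margins is optimal). Let $W$ be the all-ones matrix, with $m,n\ge2$. Let $\psi''$ be smooth and nondecreasing, equal to $1$ on $(-\infty,1]$ and to $T>1$ on $[2,\infty)$. Give both potentials first coordinate $3/2$ and all other coordinates $-3/2$. Start from the error $(D_0,0,\dots,0)$ with $0<D_0\le1$. The iteration is then linear, and

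$$
\frac{D_{k+1}}{D_k}=\Big(\frac T{T+m-1}-\frac1m\Big)\Big(\frac T{T+n-1}-\frac1n\Big).
$$

As $T\to\infty$, this tends to the factor $\omega$ of Theorem 2.5.

## 5. Conclusion

The curvature of the dual near its optimizer controls the generalized Sinkhorn algorithm from every admissible starting point. For positive weights, the resulting rate is optimal, and the waiting time is dimension-free and of optimal order. For classes specified by bounds on the row and column averages, the scalar condition (5) locates the threshold for dimension-free convergence.

Two questions remain open. We have not shown that the logarithmic factor in Theorem 2.4(ii) is necessary. We have also not determined the halving time at $t=t_c$ when $\phi(B)$ is finite.

## A. Postponed proof

**Proof of Theorem 2.7.** The classes grow with $t$, so Theorem 2.6 shows that $\bar\vartheta$ is nondecreasing in $t$. Hence $\bar\vartheta<\phi(B)$ for $t<t_c$, and $\bar\vartheta=\phi(B)$ for $t>t_c$.

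**(i)** All entries of $\theta^*$ lie in the compact interval $[2\phi(s)-\bar\vartheta,\bar\vartheta]\subset\Theta$, whose length also bounds $\operatorname{span}(\alpha^*)$. By continuity of $\psi''$, there are windows with $R$ proportional to $W$ and with $\eta,\tau$ common to the whole class. Apply Theorem 2.4(i).

**(ii)** *Case $\phi(B)=\infty$.* If $\beta$ is the column update of $\alpha$, the bounds on the column averages give

$$
\phi(s)-\max\alpha\le\beta(j)\le\phi(t)-\min\alpha. \tag{14}
$$

At the optimum this yields $\operatorname{span}(\alpha^*)\ge\max\theta^*-\phi(t)$, which is unbounded on the class. Inequality (14) also shows that a half-step increases the span of the iterate by at most $\phi(t)-\phi(s)$. Starting from $\alpha_0=0$, we get

$$
D_N\ge\operatorname{span}(\alpha^*)-2N\big(\phi(t)-\phi(s)\big).
$$

So the halving time is unbounded.

*Case $\phi(B)<\infty$.* Here $B=\infty$. Fix $t_0\in(t_c,t)$, and take values $\vartheta\uparrow\phi(B)$ that are reachable for $t_0$. Choose $(x,y,\pi)$ as in the construction of Section 3.3.

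These values of $y$ are bounded. Indeed, if $2\phi(t_0)-\phi(s)\ge\phi(B)$, then $y=t_0$. Otherwise $s-w$ is eventually bounded below by a positive constant, and (5) bounds $y$. Passing to a subsequence, we obtain a finite triple satisfying (11) with $\vartheta=\phi(B)$ and with $t_0$ in place of $t$. In particular, $\xi_0\le\xi_1<\phi(B)/2$.

Use this triple in (12), with

$$
\xi_2\in(\xi_1,\phi(B)/2),\qquad\epsilon=\frac{t-t_0}{\psi'(2\xi_2)}.
$$

The estimates leading to (13) are unchanged, so the instance belongs to $\mathcal C(\kappa,s,t)$. Since $\log\psi'$ diverges at the finite point $\phi(B)$, its derivative $\psi''/\psi'$ is unbounded there. Hence, along a sequence $\xi_2\uparrow\phi(B)/2$,

$$
\zeta:=\epsilon+\frac1{\epsilon\,\psi''(2\xi_2)}\longrightarrow0 .
$$

Every sum $\xi_i+\xi_j$ other than $2\xi_2$ stays in a fixed compact subset of $\Theta$.

For each such instance, start from the error $a=D_0\mathbf 1_{\{2\}}$. Choose $D_0\in(0,\operatorname{span}(\alpha^*)]$ so small that $a$ is admissible and all secant slopes of $H_{ij}$ on $[-D_0,D_0]$ are within a factor of two of $W_{ij}\psi''(\xi_i+\xi_j)$. By Lemma 3.1, every half-step applies a stochastic matrix with

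$$
1-P_{22}\le c_0\zeta,\qquad P_{j2}\le c_0\zeta\quad(j\ne2),
$$

where $c_0$ does not depend on $\xi_2$. All errors stay in $[0,D_0]$. In one half-step, coordinate $2$ decreases by at most $c_0\zeta D_0$, and the maximum of the other coordinates increases by at most that amount. Therefore

$$
D_N\ge(1-4c_0N\zeta)D_0. \tag{15}
$$

The halving time is at least $1/(8c_0\zeta)$, which is unbounded.

**(iii)** Suppose $\phi(B)=\infty$ and that reachable values tend to infinity. Along them $w\to0$, while $z\ge s$ forces $y\to B$. Since $z\le x$, we have $(t-x)(z-s)\le(t-s)^2/4$. Thus (5) implies

$$
4s(B-t)\le\kappa^2(t-s)^2,
$$

which is impossible if $B=\infty$. Conversely, suppose $B<\infty$ and this inequality holds. Then $x=(s+t)/2$ and $y=\psi'(\vartheta)$ give $z=x$ and satisfy (5) for every $\vartheta>\phi(t)$. This proves the first two assertions.

For the geometric entropy, $\phi(x)=\log\frac{x}{1+x}$ is concave and $\phi(B)=0$. Let $\vartheta$ be reachable, with $(x,y,\pi)$ as in (11). The function

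$$
h(v)=\psi'(\phi(x)+\phi(v)-\vartheta)=\frac{v}{\gamma+(\gamma-1)v},\qquad\gamma=e^{\vartheta-\phi(x)}\ge1,
$$

is increasing and concave, with $h(x)=w$ and $h(y)=z$. The third inequality in (11) and Jensen's inequality give

$$
s\le h(\bar y),\qquad\bar y=x+\frac{\kappa\pi(y-x)}{1-\pi+\kappa\pi}.
$$

The second inequality in (11) gives $\pi(y-x)\le\kappa(t-x)$. For $\kappa^2\le2$ it follows that $\bar y\le2t-x$, and hence

$$
\phi(s)\le\phi(x)+\phi(2t-x)-\vartheta\le2\phi(t)-\vartheta .
$$

Thus $\bar\vartheta=\min(2\phi(t)-\phi(s),0)$. This is negative exactly when $t^2<s+2st$, that is, when $t<s+\sqrt{s^2+s}$.

**(iv)** Part (i) covers $t<t_c$, and Theorem 2.5 bounds the halving time by $n$ for every $t$.

For $t>t_c$, use the construction in (ii) with $\kappa=1$. Since $2\phi(t_0)-\phi(s)>0$, we have $\pi=0$. For large $n$, choose $\xi_2$ so that $\epsilon=1/(n-1)$. Split index $0$ into $n-1$ identical indices of weight $\epsilon$. This produces an $n\times n$ instance with constant weights, and it does not change the iteration from the chosen initial error.

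Since $\psi''=\psi'(1+\psi')$, we have $\epsilon\psi''(2\xi_2)\ge(t-t_0)^2/\epsilon$. Thus $\zeta=O(1/n)$, and (15) gives a halving time of at least a constant multiple of $n$. ∎
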